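# THE SMALLEST LOSS OF ORTHOGONALITY ATTAINABLE WITH A FLOATING-POINT PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rump's verified bounds for least squares problems use a floating-point $n\times n$ matrix $S$ for which the exact product $X=AS$ has nearly orthonormal columns. We ask how small $\|I-X^*X\|_2$ can be. Let $\mathbf u$ be the unit roundoff and $\kappa$ the condition number of $A$, and exclude underflow and overflow. The usual triangular $S$ gives a bound of first order in $\kappa\mathbf u$. If $10n\kappa\mathbf u\le1$, we construct in $\mathcal O(mn^2)$ exact operations a full matrix $S$ with bound $2\mathbf u+50n(\kappa\mathbf u)^2$ for real data and $50n(\kappa\mathbf u)^2$ for complex data. For fixed dimensions and $\mathbf u\to0$, the optimal value is $\mathbf u^{2n/(n+1)+o(1)}$ for almost every real $m\times n$ matrix $A$, and $\mathbf u^{2+o(1)}$ for almost every complex one.

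**Key words.** Least squares problems, verified error bounds, loss of orthogonality, floating-point preconditioner, Diophantine exponent.

**AMS subject classifications.** 65F25, 65G20, 65G50, 11J83

## 1. Introduction.

Let $A$ be an $m\times n$ matrix of rank $n$. The least squares bounds of Rump [8] rest on one hypothesis: for some $n\times n$ matrix $S$, the product $X:=AS$ satisfies $\|I-X^*X\|\le\alpha<1$. Underdetermined systems are covered by transposition. The number $\alpha$ is a factor in the error bounds [8, Lemmas 3.1 and 4.1], and it bounds the convergence factor of the residual iteration [8, Section 5].

If $A=QR$ is an economy-size QR-decomposition, then $S=R^{-1}$ gives $\alpha=0$. But $S$ has to be stored in floating-point. We ask for the best that can be done with $t$-bit numbers, that is, for

$$\alpha_t(A):=\inf\{\|I-(AS)^*(AS)\|_2:\ S\text{ is an }n\times n\text{ matrix of }t\text{-bit floating-point numbers}\}.\tag{1.1}$$

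Put $\mathbf u:=2^{-t}$, and let $\kappa$ be the condition number of $A$. Rounding $R^{-1}$ yields

$$\alpha_t(A)\le2\sqrt n\,\kappa\mathbf u+n(\kappa\mathbf u)^2,\tag{1.2}$$

and for upper triangular $S$ a term of order $\kappa\mathbf u$ cannot be avoided in general; see Section 2. However, a full matrix has $n^2$ entries, while $X^TX=I$ imposes only $n(n+1)/2$ conditions. We show that the surplus can be turned into accuracy.

First we give a construction which works for every $A$ with $10n\kappa\mathbf u\le1$. It achieves

$$\|I-X^*X\|_2\le\begin{cases}2\mathbf u+50n(\kappa\mathbf u)^2&\text{for real data,}\\ 50n(\kappa\mathbf u)^2&\text{for complex data}\end{cases}\tag{1.3}$$

(Theorem 3.2). Thus the condition number disappears from the first-order term, and for complex data that term disappears altogether.

Then we determine the optimal order (Theorem 6.1). For fixed $m\ge n$ and almost every real $A$,

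$$\alpha_t(A)=\mathbf u^{2n/(n+1)+o(1)}\qquad\text{as }t\to\infty.\tag{1.4}$$

For $m>n$ this remains true if $A$ is rounded to $t$ bits as well. For almost every complex $A$ the exponent is $2$. The upper bound in (1.4) is an existence statement, and it is the main part of the work.

Known ways to improve on (1.2) use more than one floating-point matrix. Ogita and Oishi [7] represent an inverse Cholesky factor as a sum of matrices, and CholeskyQR2 [11] applies two triangular factors. The idea of exploiting the nonuniqueness of a factorization when rounding it appears in Gribonval, Mary and Riccietti [5] for rank-one matrices, and in [9] for general matrix products. We are not aware of earlier work on (1.1).

The closest results to (1.4) are number theoretic. Following Ghosh, Gorodnik and Nevo [3], Jana and Kamber [6] study approximation in $\mathrm{SL}_n(\mathbb R)/\mathrm{SO}_n(\mathbb R)$ by orbits of $\mathrm{SL}_n(\mathbb Z[1/p])$. For almost every pair of points they obtain the optimal exponent if $n\le3$. For larger $n$ they obtain it up to a factor $1+\mathcal O(1/n)$, or exactly under Sarnak's density hypothesis. In our problem the determinant is free and has to be approximated too. This permits an elementary count, which gives the exact exponent for all $n$ without any hypothesis. It does not settle their problem.

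Throughout, $\mathbb K\in\{\mathbb R,\mathbb C\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The floating-point numbers are

$$\mathbb F=\mathbb F_t:=\{M2^e:\ M,e\in\mathbb Z,\ |M|<2^t\}$$

for $\mathbb K=\mathbb R$, and $\mathbb F+i\mathbb F$ for $\mathbb K=\mathbb C$. So there is no underflow or overflow. Rounding to nearest is applied to real and imaginary parts separately and satisfies $|\mathrm{fl}(x)-x|\le\mathbf u|x|$. All operations not marked by $\mathrm{fl}$ are exact. We write $(x;y)$ for a stacked column vector, and we set $\chi:=2$ for $\mathbb K=\mathbb R$ and $\chi:=0$ for $\mathbb K=\mathbb C$.

## 2. Auxiliary estimates.

We begin with the limitation of triangular matrices. Consider

$$A=\begin{pmatrix}1&-(1+\mathbf u/2)\\0&1/K\end{pmatrix},\qquad 1\le K\le\mathbf u^{-1},$$

whose condition number is of order $K$. A quotient of two elements of $\mathbb F$ is either at most $1$ or at least $1+\mathbf u$. Hence, for nonsingular upper triangular $S\in\mathbb F^{2\times2}$, the angle between the columns of $X=AS$ has a cotangent of modulus at least $K\mathbf u/2$. By Wielandt's inequality the modulus of its cosine is at most $\|I-X^TX\|$. Therefore $\|I-X^TX\|\ge K\mathbf u/3$.

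Our construction needs two lemmas. The first is the only place where real and complex data behave differently. Its complex part is the Bambah–Chowla device for approximating a number by a sum of two squares [2].

**Lemma 2.1.** *Let $\mathbf u\le1/10$ and $\rho>0$, and let $a$ be the largest element of $\mathbb F$ with $a\le\rho$. Define*

$$z:=\mathrm{fl}(\rho)\quad\text{for }\mathbb K=\mathbb R,\qquad z:=a+i\,\mathrm{fl}\big(\sqrt{\rho^2-a^2}\big)\quad\text{for }\mathbb K=\mathbb C.$$

*Then $\zeta:=z/\rho$ satisfies $0<|\zeta|\le1.1$ and $\big||\zeta|^2-1\big|\le\chi\mathbf u+8.4\,\mathbf u^2$.*

*Proof.* The real case follows from $|\zeta-1|\le\mathbf u$. In the complex case $0\le\rho-a\le2\mathbf u\rho$, so that $\rho^2-a^2\le4\mathbf u\rho^2$ and

$$\big||z|^2-\rho^2\big|\le(2\mathbf u+\mathbf u^2)\,4\mathbf u\rho^2\le8.4\,\mathbf u^2\rho^2.\qquad\square$$

Even a small rotation of the columns of an ill-conditioned matrix may make a trailing block singular. The second lemma shows that this is prevented by tilting the rotation in a suitable direction. We write $\hat g:=g/\|g\|$ for $g\ne0$, and $\hat g:=0$ for $g=0$.

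**Lemma 2.2.** *Let*

$$Y=\begin{pmatrix}\rho&0\\ \ell&Z\end{pmatrix}\in\mathbb K^{p\times p}$$

*be nonsingular with $p\ge2$ and scalar $\rho$, and define $g:=Z^{-1}\ell$. Suppose $\theta>0$, $0\le\beta<1$ and $\|c+\theta\hat g\|\le\beta\theta$. Let the columns of $V$ be an orthonormal basis of the orthogonal complement of $(1;c)$. Then*

$$\sigma_{\min}\big((\ell\ \ Z)V\big)^2\ge\frac{1-\beta^2}{1+\|c\|^2}\,\sigma_{\min}(Y)^2.$$

*Proof.* A vector orthogonal to $(1;c)$ has the form $(-c^*x;x)$. Its squared norm is at most $(1+\|c\|^2)\|x\|^2$, and $(\ell\ \ Z)$ maps it to $Z(x-gc^*x)$. Since $\sigma_{\min}(Z)\ge\sigma_{\min}(Y)$, it suffices to show

$$\|x-gc^*x\|^2\ge(1-\beta^2)\|x\|^2.$$

This is clear for $g=0$. Otherwise write $c=-\theta(\hat g-f)$ with $\|f\|\le\beta$, and abbreviate $\mu:=\theta\|g\|$, $\xi:=\hat g^*x$ and $\phi:=f^*x$. Then

$$\|x-gc^*x\|^2=\|x\|^2-|\xi|^2+|(1+\mu)\xi-\mu\phi|^2.$$

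For $|\xi|\ge|\phi|$ the last term is at least $|\xi|^2$. For $|\xi|<|\phi|$ we have $|\xi|\le\beta\|x\|$. In both cases the assertion follows. $\square$

## 3. Construction of the preconditioner.

If $AW$ has orthonormal columns, then this remains true when $W$ is multiplied from the right by a unitary matrix. We use this freedom column by column, so that after a column scaling the entries on and below the diagonal are floating-point numbers. The entries above the diagonal stay small, and rounding them causes only an error of second order. Rounding with compensation in the remaining variables is familiar from Babai's nearest plane algorithm [1]; here the compensation is a rotation.

**Algorithm 3.1.** The input is $A$ and an upper bound $\kappa$ for $\sigma_1(A)/\sigma_n(A)$. Compute $A=QR$, and set $W:=R^{-1}$ and $\theta:=3\sqrt n\,\kappa\mathbf u$. For $j=1,\dots,n$ perform the following steps with $J:=\{j,\dots,n\}$.

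(a) Multiply the columns $J$ of $W$ by a unitary matrix such that
$$W_{JJ}=\begin{pmatrix}\rho&0\\ \ell&Z\end{pmatrix}\qquad\text{with }\rho>0.$$

(b) Take $z$ and $\zeta$ from Lemma 2.1, and set
$$g:=Z^{-1}\ell,\qquad s:=\mathrm{fl}\big(\zeta(\ell-\theta Z\hat g)\big),\qquad c:=Z^{-1}(s/\zeta-\ell),\qquad\lambda_j:=|\zeta|\sqrt{1+\|c\|^2}.$$

(c) Multiply the columns $J$ of $W$ by a unitary matrix with first column $\zeta(1;c)/\lambda_j$.

For $j=n$ the quantities $\ell,Z,g,s,c$ are empty. The output is $S:=\mathrm{fl}(W\Lambda)$, where $\Lambda:=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$.

**Theorem 3.2.** *Let $A\in\mathbb K^{m\times n}$ have rank $n$, let $\kappa\ge\sigma_1(A)/\sigma_n(A)$, and suppose $10n\kappa\mathbf u\le1$. Then Algorithm 3.1 does not break down, and $X:=AS$ satisfies*

$$\|\Lambda^2-X^*X\|\le14n(\kappa\mathbf u)^2\qquad\text{and}\qquad\|I-X^*X\|\le\chi\mathbf u+50n(\kappa\mathbf u)^2.\tag{3.1}$$

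*The algorithm requires $\mathcal O(mn^2)$ exact arithmetic operations, comparisons, square roots and roundings.*

*Remark.* If also $n\kappa^2\mathbf u\le1$, then the hypothesis of [8] holds in the spectral norm with $\alpha=52\mathbf u$, independently of $\kappa$. The theorem concerns the precision in which $S$ is stored. To compute $S$ in practice, and to certify so small an $\alpha$, higher precision is needed.

*Proof.* Abbreviate $\sigma:=1/\|A\|$ and $\omega:=n(\kappa\mathbf u)^2\le1/100$. At all times $AW$ has orthonormal columns, $\sigma_{\min}(W)=\sigma$ and $\|W\|\le\kappa\sigma$. We show by induction that at the beginning of step $j$

$$\sigma_{\min}(W_{JJ})^2\ge\Big(1-\frac1{2n}\Big)^{j-1}\sigma^2\ge\frac{\sigma^2}2.\tag{3.2}$$

This is true for $j=1$. Assume it for $j$. Then (a) is possible and $\|Z^{-1}\|\le\sqrt2/\sigma$. Using $\theta\le0.3$ we obtain

$$\|c+\theta\hat g\|=\big\|Z^{-1}\big(s/\zeta-(\ell-\theta Z\hat g)\big)\big\|\le\frac{\sqrt2}\sigma\,\mathbf u\,\kappa\sigma\sqrt{1+\theta^2}\le1.5\,\kappa\mathbf u=\frac\theta{2\sqrt n}.$$

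Consequently

$$\|c\|^2\le20.25\,\omega\le\frac{0.2025}n.\tag{3.3}$$

For $j<n$, the trailing block after (c) has the form $(\ell\ \ Z)V$ of Lemma 2.2. We apply that lemma with $\beta^2=1/(4n)$. Since

$$\frac{1-1/(4n)}{1+1/(4n)}\ge1-\frac1{2n},$$

the induction is complete.

After (c), the entries of $\lambda_jW$ in column $j$ and rows $J$ are

$$\big(\zeta\rho;\ \zeta(\ell+Zc)\big)=(z;s).$$

These are floating-point numbers, and column $j$ is not changed afterwards. The part of row $j$ of $W$ to the right of the diagonal has squared norm

$$\rho^2\Big(1-\frac1{1+\|c\|^2}\Big)\le20.25\,\omega\,\kappa^2\sigma^2,$$

and later steps preserve this norm.

Lemma 2.1 and (3.3) give $\lambda_j\le1.21$ and

$$|\lambda_j^2-1|\le\chi\mathbf u+8.4\,\mathbf u^2+1.21\cdot20.25\,\omega\le\chi\mathbf u+33\,\omega.\tag{3.4}$$

The matrix $F:=S-W\Lambda$ is strictly upper triangular. Estimating it in the Frobenius norm yields

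$$\|AF\|\le\sigma^{-1}\cdot\mathbf u\cdot1.21\cdot\sqrt n\cdot4.5\sqrt\omega\,\kappa\sigma\le5.5\,\omega.$$

Now $X=AW\Lambda+AF$ implies

$$\|\Lambda^2-X^*X\|\le2\cdot1.21\cdot5.5\,\omega+(5.5\,\omega)^2\le14\,\omega,$$

and together with (3.4) this proves (3.1).

Each unitary matrix can be chosen as a Householder reflection times a diagonal matrix. We keep $W_{JJ}^{-1}$, which initially equals $R$, and update it along with $W$. After (a), its trailing block is $Z^{-1}$. After (c), the inverse needed in the next step is the Schur complement of its leading entry. Thus every step costs $\mathcal O(n^2)$ operations. $\square$

## 4. Integer matrices with nearby Gram matrices.

It remains to see how far the term $2\mathbf u$ for real data can be reduced. From now on

$$k:=\frac{n(n+1)}2\qquad\text{and}\qquad\gamma:=\frac{n^2}k=\frac{2n}{n+1}.$$

The notation $x\ll y$ means $x=\mathcal O(y)$. The constants may depend on the dimensions, on $\epsilon$ and on fixed sets, but not on $N$, $t$ or $B$. We use the divisor bound $\tau(j)\ll j^\epsilon$, which also covers $j/\varphi(j)\le\tau(j)$ for Euler's function $\varphi$.

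**Lemma 4.1.** *Let $\mathcal K$ be a compact convex set of nonsingular real $n\times n$ matrices, and let $N\ge1$ and $\epsilon>0$. For a symmetric integer matrix $B$, denote by $r(B)$ the number of pairs $S,S'\in\mathbb Z^{n\times n}\cap N\mathcal K$ with $SS^T-S'S'^T=B$. Then*

$$r(0)\ll N^{n^2+\epsilon},\qquad\text{and}\qquad r(B)\ll N^{n^2-n+\epsilon}\quad\text{for all }B\ne0.$$

*Remark.* The second exponent equals $2n^2-2k$. This is what one expects for $k$ quadratic equations in $2n^2$ unknowns.

*Proof.* We may assume $\|B\|\ll N^2$, and we allow $\epsilon$ to change by a constant factor from line to line. With $P:=S+S'$ and $M:=S-S'$ the equation reads

$$PM^T+MP^T=2B.\tag{4.1}$$

By convexity $P\in2N\mathcal K$. Hence $\|P\|,\|M\|\ll N$, $\|P^{-1}\|\ll N^{-1}$, and $d:=|\det P|\ll N^n$. Let $P=UDV$ be the Smith normal form, with unimodular $U,V$ and $D=\mathrm{diag}(d_1,\dots,d_n)$, $d_1\mid\dots\mid d_n$. We count the solutions with given $D$, and put $q:=d_n$.

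*The number of $M$ for given $P$.* Two solutions of (4.1) differ by an integer matrix $PK$, where $K$ is skew-symmetric and $\|K\|\ll1$. The matrix $VKV^T$ is skew-symmetric, and $DVKV^T$ is integral. So for $i<j$ the $(i,j)$ entry of $VKV^T$ lies in $d_i^{-1}\mathbb Z$. This leaves at most $\prod_id_i^{\,n-i}$ classes of $K$ modulo integer matrices. Each class has $\mathcal O(1)$ members with $\|K\|\ll1$.

*The number of $P$.* If $P\mathbb Z^n=P'\mathbb Z^n$, then $P^{-1}P'$ is an integer matrix of bounded norm. It therefore suffices to count the lattices $P\mathbb Z^n$. Such a lattice contains $q\mathbb Z^n$, and its image modulo $q$ lies in the orbit of $L_0:=D(\mathbb Z/q\mathbb Z)^n$ under $\mathrm{GL}_n(\mathbb Z/q\mathbb Z)$.

The stabilizer of $L_0$ contains all invertible upper triangular matrices. It also contains the unit lower triangular matrices whose $(i,j)$ entry is divisible by $d_i/d_j$ for $i>j$. The products of a lower and an upper matrix of this kind are distinct, so the stabilizer has at least $\varphi(q)^nq^{n(n-1)}\prod_{i>j}d_j/d_i$ elements. The orbit thus has at most

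$$\Big(\frac q{\varphi(q)}\Big)^n\prod_{i>j}\frac{d_i}{d_j}\ll N^\epsilon\prod_id_i^{\,2i-n-1}$$

elements. Altogether, the number of solutions with given $D$ is

$$\ll N^\epsilon\prod_id_i^{\,i-1}\le N^\epsilon d^{\,n-1}.\tag{4.2}$$

There are at most $\tau(d)^n$ matrices $D$ with determinant $d$. Summation over $d\ll N^n$ proves the bound for $r(0)$.

*A congruence for $B\ne0$.* Choose $z$ of the form $e_i$ or $e_i+e_j$ with $a:=z^TBz\ne0$. For a positive integer $h$, let $h^\ast$ be the least positive integer with $h\mid a(h^\ast)^2$. Note that $h^\ast\mid h$.

Let $H\in\mathrm{GL}_n(\mathbb Z/q\mathbb Z)$, and suppose that $HL_0$ is the image of $P\mathbb Z^n$ for a solution of (4.1). Then $y:=H^{-T}e_n$ satisfies $y^TP\equiv0$, and therefore

$$y^TBy=y^TPM^Ty\equiv0\pmod q.\tag{4.3}$$

If $H$ is uniformly distributed, then $HL_0$ is uniform on the orbit of $L_0$. Moreover, $y$ is uniform on the orbit of $e_n$, which has at least $\varphi(q)q^{n-1}$ elements.

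To bound the probability of (4.3), partition $(\mathbb Z/q\mathbb Z)^n$ into lines $y_0+xz$. On each line, (4.3) is a congruence $\psi(x)\equiv0$ for an integer quadratic polynomial $\psi$ with leading coefficient $a$. Let $p^e$ be a prime power exactly dividing $q$. If the distinct integers $x_1,x_2,x_3$ are roots modulo $p^e$, then

$$a=\sum_{i=1}^3\frac{\psi(x_i)}{\prod_{j\ne i}(x_i-x_j)}.$$

Hence $p^e\mid ap^{2v}$, where $p^v$ is the highest power of $p$ dividing one of the differences. So among any three roots, two are congruent modulo the $p$-part of $q^\ast$, and the roots lie in at most two classes modulo that number. By the Chinese remainder theorem, at most a proportion $\tau(q)/q^\ast$ of each line satisfies (4.3).

It follows that only a proportion $\ll N^\epsilon/q^\ast$ of the orbit of $L_0$ can occur. Since $q\mid d$, the definition gives $d^\ast\le q^\ast d/q$. Furthermore, $q^{-1}\prod_id_i^{\,i-1}\le d^{\,n-2}$. Thus (4.2) improves to

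$$N^\epsilon\,\frac q{q^\ast}\cdot\frac1q\prod_id_i^{\,i-1}\le N^\epsilon\,\frac{d^{\,n-1}}{d^\ast}.$$

Finally, $d^\ast=j$ implies $d\mid aj^2$. Therefore

$$r(B)\ll N^{n(n-1)+\epsilon}\sum_{d\ll N^n}\frac1{d^\ast}\le N^{n(n-1)+\epsilon}\sum_{j\ll N^n}\frac{\tau(|a|j^2)}j\ll N^{n^2-n+2\epsilon}.\qquad\square$$

Denote by $\mathcal P$ the cone of real symmetric positive definite $n\times n$ matrices, and by $\mathrm{vol}$ the $k$-dimensional Lebesgue measure. For $G\in\mathcal P$ and real $N\ge1$ define

$$\delta_N(G):=\min_{S\in\mathbb Z^{n\times n}}\|G-N^{-2}SS^T\|.$$

The function $\delta_N$ has Lipschitz constant $1$. For a nonsingular integer matrix $T$ and $Q\ge1$ we have

$$\delta_{QN}(Q^{-2}TGT^T)\le\|T/Q\|^2\,\delta_N(G).\tag{4.4}$$

**Lemma 4.2.** *Let $\mathcal U\subset\mathcal P$ be a ball centered at $I$, and let $\epsilon>0$. Then, for all large $N$,*

$$\mathrm{vol}\{G\in\mathcal U:\ \delta_N(G)\le N^{-\gamma}\}\gg N^{-\epsilon}.$$

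*Proof.* Let $\mathcal K$ be a small closed ball of $n\times n$ matrices centered at $I$. Let $F(G)$ be the number of $S\in\mathbb Z^{n\times n}\cap N\mathcal K$ with $\|G-N^{-2}SS^T\|\le N^{-\gamma}$. If $\mathcal K$ is small enough and $N$ is large, then $F$ vanishes outside $\mathcal U$, and

$$\int F\gg N^{n^2}N^{-\gamma k}=1.$$

There are $\ll N^{(2-\gamma)k}=N^n$ symmetric integer matrices $B$ with $\|B\|\le2N^{2-\gamma}$. By Lemma 4.1,

$$\int F^2\ll N^{-\gamma k}\sum_{\|B\|\le2N^{2-\gamma}}r(B)\ll N^{-n^2}\big(N^{n^2+\epsilon}+N^nN^{n^2-n+\epsilon}\big)\ll N^\epsilon.$$

The Cauchy–Schwarz inequality gives $\mathrm{vol}\{F>0\}\gg N^{-\epsilon}$. $\square$

## 5. Approximation by fixed-point factors.

Next we spread the set of Lemma 4.2 over nearly all of $\mathcal P$, using (4.4) with small integer matrices $T$. Passing from a set of measure $N^{-\epsilon}$ to nearly full measure by an averaging operator is a known technique; see, for example, Golubev and Kamber [4]. Here the following classical estimate suffices.

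**Lemma 5.1.** *For every $L\ge1$ there is $\eta_0>0$ such that, for even $Q\ge2$ and real $\xi$ with $|\xi|\le Q^L$,*

$$E_Q(\xi):=\frac1Q\sum_{Q/2<q\le3Q/2}(q/Q)^{i\xi}-\int_{1/2}^{3/2}x^{i\xi}\,dx$$

*satisfies $|E_Q(\xi)|\ll Q^{-\eta_0}$. The constant depends only on $L$.*

*Proof.* For $|\xi|\le Q^{1/2}$ the error of the Riemann sum is $\ll|\xi|/Q\le Q^{-1/2}$. For larger $|\xi|$ the integral is $\ll Q^{-1/2}$, and it remains to estimate the sum.

We use van der Corput's theorem [10, Theorems 5.9, 5.11 and 5.13]. Let $r\ge2$ and $K:=2^{r-1}$, and let $\phi$ be a smooth real function on an interval of length $Q$ on which $|\phi^{(r)}|$ lies between two fixed positive multiples of $\lambda$. Then the sum over the integers of that interval satisfies

$$\Big|\sum_qe^{2\pi i\phi(q)}\Big|\ll Q\lambda^{1/(2K-2)}+Q^{1-2/K}\lambda^{-1/(2K-2)}.$$

Take $\phi(x)=\xi\log(x)/(2\pi)$ and $\lambda=|\xi|Q^{-r}$, where $2\le r\le L+2$ is chosen such that $Q^{-3/2}<\lambda\le Q^{-1/2}$. Then the sum is $\ll Q^{1-1/(4K)}$. $\square$

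**Theorem 5.2.** *Let $\mathcal W\subset\mathcal P$ be compact and $0<\epsilon\le1$. Then there is $\eta>0$ such that, for all $N\ge1$,*

$$\mathrm{vol}\{G\in\mathcal W:\ \delta_N(G)>N^{-\gamma+\epsilon}\}\ll N^{-\eta}.$$

*Proof.* We may assume that $N$ is large. It suffices to prove the assertion for all $\epsilon$ with $\mathcal W$ replaced by one open ball $\mathcal U$ centered at $I$. Indeed, the open sets $Q^{-2}T\mathcal UT^T$, with $Q\in\mathbb N$ and nonsingular integer $T$, cover $\mathcal P$. Finitely many of them cover $\mathcal W$, and (4.4) transfers the assertion to each of these.

*The averaging operators.* Let $\Pi_1,\dots,\Pi_k$ be the integer matrices $e_ie_i^T$ and $(e_i+e_l)e_i^T$ for $i<l$. They are idempotent, and the matrices $\Pi_j+\Pi_j^T$ form a basis of the symmetric matrices. For $x>0$ define

$$T_j(x):=I+(x-1)\Pi_j.$$

Then $T_j(x)T_j(y)=T_j(xy)$, and $Q\,T_j(q/Q)$ is integral for integers $q,Q$.

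The measure $(\det G)^{-(n+1)/2}\,dG$ on $\mathcal P$ is invariant under congruences, and on compact sets it is comparable to $\mathrm{vol}$. On the corresponding $L^2$-space,

$$(\mathsf U_j(x)h)(G):=h\big(T_j(x)^{-1}GT_j(x)^{-T}\big)$$

is a strongly continuous unitary group in the parameter $\log x$. For even $Q$ define the contractions

$$\mathsf D_j:=\frac1Q\sum_{Q/2<q\le3Q/2}\mathsf U_j(q/Q)\qquad\text{and}\qquad\mathsf C_j:=\int_{1/2}^{3/2}\mathsf U_j(x)\,dx.$$

With $T(x):=T_1(x_1)\cdots T_k(x_k)$ and $\Phi_G(x):=T(x)^{-1}GT(x)^{-T}$ we have

$$(\mathsf C_1\cdots\mathsf C_kh)(G)=\int_{[1/2,\,3/2]^k}h(\Phi_G(x))\,dx.$$

At $G=I$ and $x=(1,\dots,1)$, the partial derivatives of $\Phi_G$ are $-(\Pi_j+\Pi_j^T)$. So $(G,x)\mapsto(G,\Phi_G(x))$ is a local diffeomorphism there. By a change of variables there is an open ball $\mathcal U$ centered at $I$, with closure in $\mathcal P$, such that

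$$(\mathsf C_1\cdots\mathsf C_kh)(G)\gg\int_{\mathcal U}h\qquad\text{for all }G\in\mathcal U\text{ and all continuous }h\ge0.\tag{5.1}$$

*The function to be averaged.* Let $Q$ be the least even integer with $Q\ge N^{\epsilon/(4k)}$. Put $N_0:=N/Q^k$, which is of order $N^{1-\epsilon/4}$. Let $\Omega$ be the set of $G$ with $\delta_{N_0}(G)\le N_0^{-\gamma}$ in the ball concentric to $\mathcal U$ with half its radius. Define

$$f(G):=\max\{0,\ 1-N_0^\gamma\,\mathrm{dist}(G,\Omega)\}.$$

Then $0\le f\le1$, the support of $f$ lies in $\mathcal U$, and $f$ has Lipschitz constant at most $N^2$. Moreover, $f(G)>0$ implies $\delta_{N_0}(G)\le2N_0^{-\gamma}$.

*Comparison of the two averages.* Fix $j$ and let $h:=\mathsf C_{j+1}\cdots\mathsf C_kf$. This function is bounded by $1$, is supported in a fixed compact subset of $\mathcal P$, and has Lipschitz constant $\ll N^2$. Hence

$$\|\mathsf U_j(e^s)h-h\|_{L^2}\ll N^2|s|\qquad\text{for }|s|\le1.$$

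Let $\mu$ be the spectral measure of $h$ for the group $s\mapsto\mathsf U_j(e^s)$. Its total mass is $\ll1$, and the square of the left-hand side equals $\int|e^{is\xi}-1|^2\,d\mu(\xi)$. Letting $s\to0$, Fatou's lemma gives $\int\xi^2\,d\mu\ll N^4$.

Apply Lemma 5.1 with $L:=12k/\epsilon$, so that $Q^L\ge N^3$. Splitting the integral at $|\xi|=N^3$ and using $|E_Q|\le2$ yields

$$\|(\mathsf D_j-\mathsf C_j)h\|_{L^2}^2=\int|E_Q(\xi)|^2\,d\mu(\xi)\ll Q^{-2\eta_0}+N^{-6}N^4\ll N^{-2\eta}$$

for some $\eta>0$ depending only on $n$ and $\epsilon$. The identity

$$\mathsf D_1\cdots\mathsf D_k-\mathsf C_1\cdots\mathsf C_k=\sum_j\mathsf D_1\cdots\mathsf D_{j-1}(\mathsf D_j-\mathsf C_j)\mathsf C_{j+1}\cdots\mathsf C_k$$

now implies

$$\|\mathsf D_1\cdots\mathsf D_kf-\mathsf C_1\cdots\mathsf C_kf\|_{L^2}^2\ll N^{-2\eta}.\tag{5.2}$$

*Conclusion.* Lemma 4.2, applied with exponent $\eta/2$, gives $\int_{\mathcal U}f\gg N^{-\eta/2}$. By (5.1) and (5.2), the set of $G\in\mathcal U$ at which $\mathsf D_1\cdots\mathsf D_kf$ vanishes has volume $\ll N^{-\eta}$.

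Every other $G\in\mathcal U$ can be written as $G=TG'T^T$, where $f(G')>0$, $\|T\|\ll1$, and $Q^kT$ is integral. Then (4.4) shows

$$\delta_N(G)\ll N_0^{-\gamma}\ll N^{-\gamma+\epsilon/2},$$

so that $\delta_N(G)\le N^{-\gamma+\epsilon}$ for large $N$. $\square$

## 6. The optimal exponent.

We can now determine the order of (1.1). "Almost every" refers to Lebesgue measure, and $\mathrm{fl}_t$ denotes rounding to $t$ bits.

**Theorem 6.1.** *Let $m\ge n\ge1$ be fixed, and let $\mathbf u=2^{-t}$.*

*(i) For almost every $A\in\mathbb R^{m\times n}$,*
$$\lim_{t\to\infty}\frac{\log\alpha_t(A)}{\log\mathbf u}=\frac{2n}{n+1}.$$

*(ii) If $m>n$, then for almost every $A\in\mathbb R^{m\times n}$ the same holds with $\alpha_t(\mathrm{fl}_t(A))$ in place of $\alpha_t(A)$.*

*(iii) For almost every $A\in\mathbb C^{m\times n}$, with complex $S$ in (1.1), the limit in (i) equals $2$.*

*Remark.* By equivalence of norms the exponents are the same for the $1$- and $\infty$-norms used in [8]. The upper bounds in (i) and (ii) are attained by matrices $S$ in fixed-point format. Part (ii) is not a formal consequence of (i), because the floating-point matrices form a null set.

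*Proof.* Define $\Delta_t(G):=\inf_S\|G-SS^*\|$, where $S$ ranges over the floating-point $n\times n$ matrices. This function has Lipschitz constant $1$. For $G:=(A^*A)^{-1}$, the matrices $S^*G^{-1}S$ and $G^{-1/2}SS^*G^{-1/2}$ have the same eigenvalues. Hence

$$\sigma_n(A)^2\,\Delta_t(G)\le\alpha_t(A)\le\sigma_1(A)^2\,\Delta_t(G).\tag{6.1}$$

*Part (i).* For compact $\mathcal W\subset\mathcal P$ and $0<\epsilon\le1$ put

$$\mathcal E_t(\epsilon):=\{G\in\mathcal W:\ \Delta_t(G)\notin[\mathbf u^{\gamma+\epsilon},\mathbf u^{\gamma-\epsilon}]\}.$$

We claim that

$$\mathrm{vol}\,\mathcal E_t(\epsilon)\ll\mathbf u^\eta\qquad\text{for some }\eta>0.\tag{6.2}$$

Choose $t_0$ with $2\|G\|<4^{t_0}$ on $\mathcal W$, and let $N:=2^{t-t_0}$. A minimizer $S$ for $\delta_N(G)$ is at least as good as the zero matrix, so that $\|S\|^2\le2N^2\|G\|<4^t$. Thus $S/N\in\mathbb F^{n\times n}$ and $\Delta_t(G)\le\delta_N(G)$. Theorem 5.2 with $\epsilon/2$ bounds the volume of the set where $\Delta_t>\mathbf u^{\gamma-\epsilon}$.

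Suppose, on the other hand, that $\|G-SS^T\|<\mathbf u^{\gamma+\epsilon}$ with $G\in\mathcal W$ and $S\in\mathbb F^{n\times n}$. Then the entries of $S$ are bounded. Replacing those of modulus below $\mathbf u^3$ by zero changes $SS^T$ by $\mathcal O(\mathbf u^3)$, and it leaves $\mathcal O(t/\mathbf u)$ possibilities for each entry. These $G$ therefore fill a volume

$$\ll(t/\mathbf u)^{n^2}\,\mathbf u^{k(\gamma+\epsilon)}=t^{n^2}\mathbf u^{k\epsilon}.\tag{6.3}$$

This proves (6.2).

The bounds (6.2) are summable over $t$. Apply the Borel–Cantelli lemma for countably many $\epsilon$ and $\mathcal W$. It follows that $\Delta_t(G)=\mathbf u^{\gamma+o(1)}$ for almost every $G\in\mathcal P$. The map $A\mapsto(A^TA)^{-1}$ is a submersion on the matrices of full rank, so preimages of null sets are null. Now (6.1) proves (i).

*Part (ii).* Up to a null set, $\mathbb R^{m\times n}$ is covered by countably many closed balls on which all entries are nonzero and the leading $n\times n$ block is nonsingular. Let $A$ be uniformly distributed on such a ball, and let $t$ be large. Take $\mathcal W$ to contain a neighborhood of all $(A^TA)^{-1}$ with $A$ in the ball.

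There is a fixed $t_1$ such that $N\,\mathrm{fl}_t(A)$ is integral for $N:=2^{t+t_1}$. Each value of this matrix has probability $\ll N^{-mn}$. Write

$$N\,\mathrm{fl}_t(A)^T=(S\ \ Y)\qquad\text{and}\qquad\Gamma:=SS^T+YY^T,$$

where $S$ is square and $Y$ has $m-n\ge1$ columns. Then $S\in N\mathcal K$ for a fixed closed ball $\mathcal K$ of nonsingular matrices. Denote by $p(\Gamma)$ the probability of the value $\Gamma$.

There are $\ll N^{2n(m-n)}$ pairs $Y,Y'$. Only $\ll N^{2n(m-n)-n}$ of them satisfy $YY^T=Y'Y'^T$, because in that case the last column of $Y'$ is determined up to sign by the remaining entries. For every $\epsilon'>0$, Lemma 4.1 therefore gives

$$\sum_\Gamma p(\Gamma)^2\ll N^{-2mn}\sum_{Y,Y'}r(Y'Y'^T-YY^T)\ll N^{-n^2-n+\epsilon'}=N^{-2k+\epsilon'}.\tag{6.4}$$

Let $0<\epsilon<2-\gamma$, and call a value $\Gamma$ bad if $N^2\Gamma^{-1}\in\mathcal E_t(\epsilon)$. Consider the disjoint open cubes of side $N^{-2}$ centered at the matrices $N^{-2}\Gamma$. Inversion maps each of them onto a set of diameter $\ll\mathbf u^2$ and volume $\gg N^{-2k}$. If $\Gamma$ is bad, then this set lies in $\mathcal E_t(\epsilon/2)$, by the Lipschitz continuity of $\Delta_t$. By (6.2) there are $\ll N^{2k}\mathbf u^\eta$ bad values, for some $\eta>0$.

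The Cauchy–Schwarz inequality and (6.4) with $\epsilon'=\eta/2$ show that $\Gamma$ is bad with probability $\ll\mathbf u^{\eta/4}$. The Borel–Cantelli lemma and (6.1) prove (ii).

*Part (iii).* Theorem 3.2 gives $\alpha_t(A)=\mathcal O(\mathbf u^2)$ for every $A$ of full rank. For the lower bound we repeat the count (6.3). Now $S$ consists of $2n^2$ real floating-point numbers, and the Hermitian matrices have real dimension $n^2$. So, for $0<\epsilon\le1$, the matrices $G$ in a compact set with $\Delta_t(G)<\mathbf u^{2+\epsilon}$ fill a volume

$$\ll(t/\mathbf u)^{2n^2}\mathbf u^{n^2(2+\epsilon)}=t^{2n^2}\mathbf u^{n^2\epsilon}.$$

The proof is finished as in (i). $\square$

## 7. Summary.

A single matrix stored in working precision can orthonormalize $A$ much more accurately than the rounded inverse of its R-factor guarantees. For $10n\kappa\mathbf u\le1$, an explicit construction replaces the first-order term in (1.2) by $2\mathbf u$ for real data, and removes it for complex data. For fixed dimensions and almost every $A$, the best possible exponent of $\mathbf u$ is $2n/(n+1)$ in the real case and $2$ in the complex case.

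The construction attains the complex exponent. We have no efficient algorithm attaining the real one for $n\ge2$, and we do not know the worst-case exponent for real matrices. Algorithm 3.1 has been analyzed in exact arithmetic only, and no numerical experiments are reported.
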